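# Dynamics in Congestion Games: Constant Convergence Time and Linear Churn

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equilibrium analysis describes a congested network only if the players reach equilibrium quickly and stay near it as the population changes. For symmetric potential games with $n$ players, $s$ strategies and a $\lambda$-Lipschitz potential, Shah and Shin gave a learning mechanism that comes within $\varepsilon$ of the maximum potential in time $e^{\tilde O(1/\varepsilon)}n\log\log n$. It tolerates arrivals and departures at rate $e^{-\tilde O(1/\varepsilon)}$.

We improve both guarantees for every $s\ge3$. We give a memoryless mechanism, with the same clocks, that converges in time $O(\lambda^{s-2}\varepsilon^{-s})$, independently of $n$. Its guarantee holds at every later instant, even if an adaptive adversary replaces a constant fraction of the population per unit time. Lower bounds show that the time is optimal up to a factor $\varepsilon^{-2}$ and that the linear churn rate has optimal order in $n$. They also show that two strategies require time $\Omega(n)$. For churn with rate $\Gamma$ and bursts of size $B\gtrsim\log n$, we locate the threshold of robustness at $B(B+\Gamma)\asymp n$.

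**Categories and Subject Descriptors:** C.4 [Performance of Systems]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Performance, Theory

**Keywords:** Congestion game, Memoryless learning, Adversarial churn

## 1. INTRODUCTION

Congestion games model roads, communication links and other resources shared by autonomous users. Such a game has a potential function, and the maximizers of the potential are Nash equilibria. Noisy learning rules such as the logit-response [1] select these equilibria in the long run.

The long run may be irrelevant in a large network, because users come and go long before it arrives. One would like the convergence time to stay bounded as the network grows. One would also like to allow arrivals and departures at a rate proportional to the number of users, which is what happens when each user stays for a bounded time. This paper shows that players with no memory and no shared clock can achieve both.

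### 1.1 Related Work

Shah and Shin [16] modified the logit-response so that players using rare strategies revise more often. For fixed $s$, they take a rationality parameter $\beta=\Theta(\varepsilon^{-1}\log(\lambda/\varepsilon))$. Their Theorem 3 puts the expected potential within $\varepsilon$ of its maximum after time of order $e^{3\beta}n\log\log n$. Their Theorem 4 allows arrivals and departures at rate $O(\varepsilon^2e^{-4\beta})$, after a time of order $\varepsilon^{-2}e^{3\beta}n\log n$.

Borowski and Marden [2] extended both theorems to several populations, with the same dependence on $n$. Maddux, Ouhamma and Kamgarpour [13] removed the Lipschitz assumption. For symmetric games their bound is $\tilde O(n(n^s/\varepsilon)^{1/\max\{\varepsilon,\Delta\}})$, where $\Delta$ is the gap between the two largest values of the potential.

Stronger scaling is known for other problems. Kreindler and Young [10] obtain bounded convergence time in $2\times2$ coordination games with enough noise. Lykouris, Syrgkanis and Tardos [12] allow high random turnover among no-regret learners, and bound time-averaged welfare through the price of anarchy. Neither result locates the global maximum of a general potential.

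Our construction borrows several ideas:

- searching along a space-filling curve [15];
- satisficing with an evolving aspiration level [8], and optimizing against a rising reference level [6, 9];
- replacing diffusion by directed motion, as in lifted Markov chains [3, 5].

Our lower bound for bursts follows the $\sqrt n$ attack on collective coin flipping [11] and Marton's entropy coupling [14].

### 1.2 Our Contributions

The following table compares the guarantees for fixed $s\ge3$ and $\lambda$, and large $n$.

| | Convergence time | Tolerated churn rate |
|---|---|---|
| [16], [2] | $e^{\tilde O(1/\varepsilon)}\,n\log\log n$ | $e^{-\tilde O(1/\varepsilon)}$, fixed in advance |
| This paper | $O(\varepsilon^{-s})$ | $\varepsilon^{O(s)}\,n$, adaptive |
| Limit for memoryless rules | $\Omega(\varepsilon^{-(s-2)})$ | $O(n)$, adaptive |

A better analysis of the mechanism of [16] cannot give these bounds, since that mechanism needs time $\Omega(n)$ (Example 1). We keep its clocks and change the choice probabilities. Our rule is a designed distributed algorithm, and we do not propose it as a model of human behavior.

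The main idea is to store an aspiration level in the population state itself, so that no player remembers anything. A second device generates randomness that the adversary can barely bias. It turns a guarantee on average over time into a guarantee at every instant.

**Organization.** Section 2 gives the model, and Section 3 states the mechanism and the theorems. Section 4 collects basic estimates. Sections 5 and 6 prove the upper and lower bounds.

## 2. SETUP

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $s$. The norm $|\cdot|$ is Euclidean.

### 2.1 Symmetric Potential Game

Each of $n$ players uses a strategy in $\{1,\dots,s\}$. The state $x$ lists the fractions of players using each strategy. It lies in $\Psi_n=\Psi_\infty\cap n^{-1}\mathbb Z^s$, where $\Psi_\infty$ is the probability simplex.

As in [16], the payoff of a player is $P(x)$ plus a term that depends only on the other players. We assume that $P:\Psi_\infty\to[0,1]$ satisfies $|P(x)-P(y)|\le\lambda\|x-y\|_1$, with $\lambda\ge1$. A potential given only on $\Psi_n$ extends to $\Psi_\infty$ with the same bounds. Put $P^*=\max_{\Psi_\infty}P$ and $\xi_{ij}=e_j-e_i$. A player who switches from $i$ to $j$ gains
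$$\Delta_{ij}(x)=P(x+\xi_{ij}/n)-P(x).$$

Let $X(t)$ and $n(t)$ be the state and the population size at time $t$. The goal, called $\varepsilon$-predictability in [16], is
$$\mathbb E\Big[\max_{\Psi_{n(t)}}P-P(X(t))\Big]\le\varepsilon.\tag{1}$$

### 2.2 Learning Mechanisms

**DEFINITION 1 (MEMORYLESS MECHANISM).** A mechanism is *memoryless* if the rate of switches from $i$ to $j$ depends only on $n,x,i,j$ and the payoffs that a player using $i$ would get from the $s$ strategies. The total switching rate must be at most $n$.

The bound on the total rate fixes the unit of time. In the modified logit-response of [16], normalized in this way, a player using $i$ has an exponential clock of rate $1/(sx_i)$. At each tick she picks $j$ with probability proportional to $e^{\beta\Delta_{ij}}$.

**EXAMPLE 1.** Run the modified logit-response from $e_1$, with $P=(1/4-x_1)_+$, $n\ge4$ and any $\beta$. While $x_1>1/2$ all choices are uniform, and $|X-e_1|^2$ has drift at most $2/n$. So $x_1$ falls to $1/2$ by time $t$ with probability at most $8t/n$. For $\varepsilon\le1/20$, (1) therefore requires $t\ge n/10$.

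### 2.3 Arrivals and Departures

We use the rate and burst constraint of Cruz [4].

**DEFINITION 2 (BOUNDED CHURN).** Let $B\ge1$ and $\Gamma\ge0$. Churn is *$(B,\Gamma)$-bounded* if every closed time interval of length $u$ contains at most $B+\Gamma u$ arrivals and departures. An adversary who sees the history up to and including the present chooses their times, the departing players, and the strategies of the arriving players.

Changes spaced at least $\Lambda$ apart, as in [16], are $(1,1/\Lambda)$-bounded.

## 3. MAIN RESULTS

### 3.1 Efficient Learning Mechanism

The state will travel along a closed curve that passes near every point of the simplex. All geometry takes place in the affine hull of $\Psi_\infty$, so direction vectors have coordinate sum zero.

**LEMMA 1.** *Let $s\ge3$ and $0<h\le c$. There is a smooth simple closed curve $\gamma:\mathbb R/L\mathbb Z\to\Psi_\infty$ with $|\gamma'|\le1$ and $ch^{2-s}\le L\le Ch^{2-s}$ for which the following hold, where $r(x)$ is the distance from $x$ to $\gamma$.*

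*(a) $r\le Ch$ on $\Psi_\infty$.*

*(b) Every point with $r<2h$ has positive coordinates and a unique nearest point $\gamma(\theta(x))$. On this set $\theta$ is smooth, $2s\le|\nabla\theta|\le C$ and $\|\nabla^2\theta\|\le C/h$. Also $\|\nabla^2r\|\le C/r$ where $0<r<2h$.*

**Parameters.** Let $a=\varepsilon/C_0$, where $C_0=C_0(s)$ is large, and apply Lemma 1 with $h=a/\lambda$. Set
$$T=\frac L{a^2},\quad \kappa=\frac1T,\quad \eta=\frac{10a}L,\quad \delta=T^{-2},\quad K=T^3,\quad W=BT^2.$$
Without churn, take $B=1$. Let $a_k=2^{-k}a$, let $R$ be the least integer with $a_R\le\delta$, and let $\ell=(R+1)\delta$. Since $T\ge c\lambda/a^3$ and $a$ is small,
$$\lambda\le T,\qquad \ell\le1/T\le h,\qquad \lambda\ell\le a^2,\qquad R/T\le a.$$

**Geometry.** Let $\nu(x)$ be the unit vector pointing to $x$ from a nearest point of $\gamma$. Break ties by a fixed rule, and use any unit normal on $\gamma$ itself. In the *tube* $\{r<h\}$, put $m=s\nabla\theta/|\nabla\theta|^2$. Then $m\perp\nu$ and $|m|\le1/2$. Outside the tube put $m=0$. Define
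$$Y(x)=Kr(x)-3,\qquad A(x)=P(x)+Y(x).$$
We call $A$ the *aspiration*. Players cannot observe it, but they can observe the shortfall $Y=A-P$.

The *gate* is the part of the tube where $\theta\in[0,\ell)$. For $0\le k\le R$, its *row $k$* is the part where $\theta\in[k\delta,(k+1)\delta)$. The *centers* of row $k$ are the odd multiples of $a_k$ in $[-2,2]$. Its *midpoints* lie halfway between consecutive centers.

Set $V(x)=1$ if $x$ is in the gate, or if $x$ is in the tube and $Y(x)>0$. Otherwise set $V(x)=0$.

**The aspiration mechanism.** A player using $i$ has a clock of rate $1/(sx_i)$. At a tick she switches to each $j\ne i$ with probability
$$\frac{1+w^i\cdot\xi_{ij}}{2s},\tag{2}$$
and otherwise keeps $i$. The vector $w^i$ is given by three rules.

1. *In row $k$ of the gate,* $w^i=m+\varsigma\nu/5$. Here $\varsigma=0$ if $Y$ is within $KW/n$ of a midpoint. Otherwise $\varsigma=\operatorname{sign}(y-Y)$, where $y$ is the nearest center.

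2. *Outside the gate, if $|Y|>2$,* then $w^i=Vm-\operatorname{sign}(Y)\,\nu/5$.

3. *Outside the gate, if $|Y|\le2$,* then $w^i=Vm+\chi_i\nu^i$, with $\nu^i$ and $\chi_i$ as follows.

For direction vectors $p,q$, let
$$\langle p,q\rangle_i=\sum_j(p\cdot\xi_{ij})(q\cdot\xi_{ij})=p\cdot q+sp_iq_i,\qquad \nu^i=\nu-\frac{\langle\nu,m\rangle_i}{\langle m,m\rangle_i}\,m.$$
With $D_{ij}=n\Delta_{ij}(x)+n[Y(x+\xi_{ij}/n)-Y(x)]$, let
$$\chi_i=\frac{2s(\kappa-\eta V)-\sum_j(1+Vm\cdot\xi_{ij})(D_{ij}-K\nu\cdot\xi_{ij})}{\sum_j(\nu^i\cdot\xi_{ij})D_{ij}}.\tag{3}$$

Lemma 5 checks that (2) defines probabilities. Besides the fixed parameters, a player uses only the current strategy counts and her own gains $\Delta_{ij}$.

The rules have a simple effect. The state moves along $\gamma$ while the potential is below the aspiration, and rests otherwise. The aspiration falls during motion and rises, much more slowly, during rest. Once per lap, the gate gives it a small random kick.

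**THEOREM 2.** *Let $s\ge3$, $\lambda\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(s)$ such that the following holds with*
$$t_*=C\lambda^{s-2}\varepsilon^{-s}.$$
*Consider a symmetric potential game with a $\lambda$-Lipschitz potential in $[0,1]$ and $n\ge t_*^{16}$ players. From every initial state, the aspiration mechanism satisfies $\mathbb E[P(X(t))]\ge P^*-\varepsilon$ for all $t\ge t_*$.*

We have not optimized the exponent 16. For smaller populations one can use [16, Theorem 3], so the convergence time is bounded uniformly over all $n$.

The theorem also covers two-strategy games if one strategy can be split into two publicly distinguishable copies. In that case, apply it to $P(x_1,x_2+x_3)$.

### 3.2 Robustness of the Mechanism

**THEOREM 3.** *Let $s,\lambda,\varepsilon,t_*$ be as in Theorem 2. Suppose the churn is $(B,\Gamma)$-bounded and that, at all times,*
$$n(t)\ge t_*^{16}\,B(B+\Gamma).\tag{4}$$
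*Then, for every $\lambda$-Lipschitz potential in $[0,1]$ and every initial state, the aspiration mechanism satisfies $\mathbb E[P(X(t))]\ge P^*-\varepsilon$ for all $t\ge t_*$.*

In the model of [16], a population of at least $N\ge2t_*^{16}$ players thus tolerates the rate $1/\Lambda=N/(2t_*^{16})$. The next theorem limits any further improvement.

**THEOREM 4.** *Let $s\ge2$, $\lambda\ge1$, $0<\varepsilon\le1/20$, $n\ge C\lambda/\varepsilon$ and $t_0\ge2$. Suppose a memoryless mechanism satisfies (1) without churn for all $t\ge t_0$, all initial states in $\Psi_n$, and all $\lambda$-Lipschitz potentials in $[0,1]$. Then:*

*(a) $t_0\ge c(\lambda/\varepsilon)^{s-2}$.*

*(b) If $s=2$, then $t_0\ge n/64$.*

*Suppose it also does so under all $(B,\Gamma)$-bounded churn that keeps the population in $\{n,n+1\}$. Then:*

*(c) $\Gamma<8n$.*

*(d) If $B\ge C\log(nt_0)$, then $B(\Gamma+B/t_0)\le Cn\log t_0$.*

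Theorems 3 and 4(d) give an uncertainty principle that is sharp in $n$. Fix $s\ge3$, $\lambda$, $\varepsilon\le1/20$ and the convergence time $t_*$, and let $B\ge C\log(nt_*)$. Then the largest tolerable value of $B(B+\Gamma)$ is $n$, up to factors independent of $n$.

## 4. PRELIMINARIES

### 4.1 Proof of Lemma 1

We merge small cycles along a spanning tree, as in coverage planning [7]. Let $d=s-1\ge2$. For each $k\in\mathbb Z^d$ with all $k_j\ge1$ and $\sum_jk_j\le M$, take the boundary of the planar square
$$(4d+1)k+[0,4d]^2\times\{0\}^{d-2}.$$
The indices $k$ form a connected subgraph of $\mathbb Z^d$. Fix a spanning tree of it.

For each tree edge $\{k,k+e_j\}$, delete one unit edge from each of the two squares, and reconnect the four endpoints by two segments parallel to $e_j$. For $j\le2$, use opposite edges on the facing sides. For $j\ge3$, use an edge and its translate. There are at least $4d$ candidate pairs, and earlier deletions rule out at most $4d-2$. Each operation merges two cycles, so the result is one simple lattice cycle of length $\Theta(M^d)$.

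Round every corner within distance $1/4$ by a fixed smooth arc. Scale by $1/((4d+1)(M+3))$, and map $y\mapsto(y,1-\sum_jy_j)$. The image is $C/M$-dense in $\Psi_\infty$ and stays at distance at least $c/M$ from its boundary.

Up to translation, only finitely many local patterns occur before scaling. So the curve has an embedded normal tube of radius $c/M$, and its second and third arclength derivatives are $O(M)$ and $O(M^2)$. Choose $M=\Theta(1/h)$ so that this radius and the distance to the boundary exceed $4h$. Parametrize by $3s$ times arclength. The bounds in (b) are then the usual ones for tubular coordinates. ∎

### 4.2 Drift

Between churn events, the generator is
$$\mathcal Gg(x)=\frac n{2s^2}\sum_{i:x_i>0}\sum_j(1+w^i\cdot\xi_{ij})\,[g(x+\xi_{ij}/n)-g(x)].$$
For direction vectors $p,q$ we have
$$\sum_jp\cdot\xi_{ij}=-sp_i,\qquad \sum_i\langle p,q\rangle_i=2s\,p\cdot q.\tag{5}$$
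Put $b=1/(5s)$.

**LEMMA 5.** *Let $n\ge T^{16}$. Then $|w^i\cdot\xi_{ij}|\le1$, $|\mathcal Gr|\le C$ and $|\mathcal GA|\le CK$. Moreover:*

*(a) Outside the gate, if $|Y|\le2$, then $\mathcal GA=\kappa-\eta V$.*

*(b) If $|Y|>2$, then $\operatorname{sign}(Y)\,\mathcal Gr\le-c$ and $\operatorname{sign}(Y)\,\mathcal GA\le-cK$.*

*(c) If $|Y|\le5/2$, then $\mathcal G\theta=V+O(K/n)$. If the state is also in the gate, then $\mathcal Gr=b\varsigma+O(K/n)$.*

PROOF. Consider Rule 3. Taylor expansion gives $D_{ij}-K\nu\cdot\xi_{ij}=O(\lambda+K^2/n)=O(\lambda)$. By construction $\langle\nu^i,m\rangle_i=0$. Since $\nu\perp m$,
$$1\le|\nu^i|^2\le\langle\nu^i,\nu^i\rangle_i=\langle\nu^i,\nu\rangle_i\le1+s.$$
So the denominator of (3) is at least $K/2$, and $|\chi_i\nu^i|\le C\lambda/K\le1/5$. Hence $|w^i|\le7/10$ under all three rules, which gives $|w^i\cdot\xi_{ij}|\le1$. The bounds on $|\mathcal Gr|$ and $|\mathcal GA|$ follow from Lipschitz continuity.

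(a) By (3),
$$\sum_j(1+w^i\cdot\xi_{ij})D_{ij}=K\big(-s\nu_i+V\langle m,\nu\rangle_i\big)+2s(\kappa-\eta V).$$
Every strategy is in use in the tube. Summing over $i$ and using (5) proves (a).

(b) Rules 1 and 2 agree when $|Y|>2$, because $KW/n<a_R$ in the range (4) where the mechanism is used.

Suppose $Y>2$. Measuring distance to the old nearest point gives
$$r(x+\xi_{ij}/n)-r(x)\le\nu\cdot\xi_{ij}/n+CK/n^2.$$
The terms containing $m$ cancel by (5), so
$$\mathcal Gr\le\frac1{2s^2}\sum_{i:x_i>0}\Big(-s\nu_i-\tfrac15\langle\nu,\nu\rangle_i\Big)+\frac{CK}n.$$
If $x_i=0$, then $\nu_i\le0$. Hence $\sum_{i:x_i>0}\nu_i\ge0$, and $\mathcal Gr\le-c$.

Suppose $Y<-2$. The open ball of radius $h$ about $\gamma(\theta(x))+h\nu$ misses $\gamma$. Therefore
$$r(x+\xi_{ij}/n)-r(x)\ge\nu\cdot\xi_{ij}/n-C/(hn^2),$$
and (5) gives $\mathcal Gr\ge c$. In both cases $\mathcal GA=K\mathcal Gr+O(\lambda)$.

(c) Expand to first order, with errors bounded by Lemma 1. Then use (5), together with $m\cdot\nabla\theta=s$, $\nu\cdot\nabla\theta=0$ and $\langle\nu^i,\nabla\theta\rangle_i=0$. ∎

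### 4.3 Fluctuations

Choose the constant in $t_*$ so that $t_*\ge8T$, and assume (4). We work on the time interval $[0,9T]$ and write $n=n(0)$. By (4), $n(u)=n(1+O(T^{-15}))$ on this interval. Let $\mathcal F_u$ denote the history, and write $g(u)$ for $g(X(u))$. Define
$$E_g(u,v)=g(v)-g(u)-\int_u^v\mathcal Gg.$$
For $g=\theta$, we lift to $\mathbb R$, use $V$ in place of $\mathcal G\theta$, and stop when $|Y|$ first exceeds $5/2$. Put
$$\sigma=T^{-7},\qquad\omega=BT,\qquad u_0=\omega/n,\qquad c_*=b/100.$$

**LEMMA 6.** *Let $S$ be a stopping time and $g\in\{r,A/K,\theta\}$. Conditionally on $\mathcal F_S$, the following hold within $[S,9T]$.*

*(a) With probability $1-O(1/T)$, $|E_g|\le\sigma$ on all subintervals.*

*(b) For each $u\ge u_0$, with probability $1-O(1/(nu))$, $|E_g|\le c_*u$ on all subintervals of $[S,S+u]$.*

*(c) With probability $1-O(1/T)$, $|E_g(S,S+v)|\le2c_*(v+u_0)$ for all $v\le1$.*

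PROOF. Each switch, arrival or departure changes $g$ by $O(1/n)$. Over a time $u$, the process $E_g(S,\cdot)$ is therefore a martingale of variance $O(u/n)$ plus a term of total variation $O((B+(\Gamma+K)u)/n)$. By (4), this variation is at most $\sigma/2$ for $u\le9T$, and at most $c_*u/2$ for $u\ge u_0$.

By Doob's inequality, the martingale exceeds $y$ in absolute value with probability $O(u/(ny^2))$. This gives (a) and (b). For (c), apply (b) at $u=2^ju_0$ for $j\ge0$ and sum the failure probabilities. ∎

We will often use an elementary comparison. Let $g$ be a right-continuous step function with jumps at most $y$, and let $\mu\ge0$. Suppose that $g(v')-g(u')\le y-\mu(v'-u')$ whenever $g>g_0$ on $[u',v')\subseteq[u,v]$. Considering the last exit from $\{g\le g_0\}$ gives
$$g(v)\le\max\{g(u)-\mu(v-u),\ g_0\}+2y.\tag{6}$$
If the hypothesis holds only up to some level above this bound, we apply (6) until that level is first reached and conclude that it is never reached.

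## 5. PROOF OF THEOREMS 2 AND 3

Theorem 2 is the case $B=1$, $\Gamma=0$ of Theorem 3. For Theorem 3, condition on the history up to time $t-8T$ and shift time. We may then assume $t=8T$.

Define the position on the curve by
$$\varphi(u)=\theta(T)+\int_T^uV,$$
taking $\theta(T)=0$ if it is undefined. Let $f=P\circ\gamma$. This function is $L$-periodic and $C\lambda$-Lipschitz.

Let $\mathcal E$ be the event that Lemma 6(a) holds for $r$ and $A/K$ from time $0$, and for $\theta$ from time $T$. It has probability $1-O(1/T)$. On $\mathcal E$, Lemma 5(b) and (6) show that throughout $[T,9T]$,
$$|Y|\le2+2K\sigma,\qquad|\theta-\varphi|\le\sigma,\qquad P(X)=f(\varphi)+O(\delta).\tag{7}$$

*Passage $j$* is the time interval on which $\varphi\in(jL+\sigma,\ jL+\ell-\sigma)$. During a passage the state is in the gate, so $V=1$.

The proof rests on two lemmas. The first says that the aspiration tracks $P^*$.

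**LEMMA 7.** *On $\mathcal E$, the following hold.*

*(a) Over any part of passage $j$ with $\varphi-jL\in[k\delta,(k+1)\delta]$, $Y$ changes by at most $2a_k+CK\sigma$.*

*(b) For $7T\le u\le v\le9T$, we have $|A(u)-P^*|\le Ca$ and*
$$5\,\frac{\varphi(v)-\varphi(u)}L-C\le\frac{v-u}{aT}\le15\,\frac{\varphi(v)-\varphi(u)}L+C.\tag{8}$$

*(c) If in addition $(u,v)$ meets no passage, then*
$$A(v)-A(u)=\kappa(v-u)-\eta(\varphi(v)-\varphi(u))+O(\delta).$$

The second says that the gate randomizes $Y$, whatever the adversary does.

**LEMMA 8.** *Let $S$ be a stopping time, and let $y$ be the center of row $R$ nearest to $Y(S+\ell-\delta/2)$. On the event that $S\le8T$, $|Y(S)|\le3/2$ and $\theta(S)\in[\delta/5,\delta/3]$, every $\mathcal F_S$-measurable set $\mathcal Y$ of centers satisfies*
$$\Pr[y\in\mathcal Y\mid\mathcal F_S]\le2^{-R}|\mathcal Y|+Ca.$$

**Completing the proof of Theorem 3.** Suppose $\mathcal E$ holds and $V(u)=0$ for some $u\in[t-h,t]$. Then $Y(u)\le0$, so $P(X(u))\ge A(u)\ge P^*-Ca$. By (7) and $\lambda h=a$, also $P(X(t))\ge P^*-Ca$. It therefore suffices to prove
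$$\Pr[\mathcal E\text{ holds and }V=1\text{ on }[t-h,t]]\le Ca.\tag{9}$$
Indeed, (9) gives $\mathbb E[P(X(t))]\ge P^*-Ca$, which is at least $P^*-\varepsilon$ for large $C_0$.

*Locating the last rest.* Work on the event in (9), and let $u_*$ be the end of the last period before $t$ with $V=0$. Since $aT=L/a$, the first inequality of (8) gives $t-u_*\le CL$. No rest occurs during a passage, so for some $j$,
$$\varphi(u_*)\in jL+I,\qquad I=[\ell-\sigma,\ L+\sigma].$$

Let $S_j$ be the time at which $\varphi$ reaches $jL+\delta/4$. By (8), $S_j\ge t-C_1aT$ for a constant $C_1$. Also by (8), $S_j$ is among the first $C$ times after $t-C_1aT$ at which $\varphi$ reaches a new level in $\delta/4+L\mathbb Z$.

These candidate times are stopping times. On $\mathcal E$, those that occur by time $t$ satisfy the hypotheses of Lemma 8. Let $y_j$ be the center that the lemma associates with $S_j$.

*The schedule after the gate.* Put $F(\vartheta)=f(\vartheta)+\eta\vartheta$. By Lemma 7(a), passage $j$ ends with $Y=y_j+O(\delta)$. By Lemma 7(c), (7) and $\kappa\ell\le\delta$, from then until passage $j+1$ we have
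$$Y(v)=y_j+\frac{v-S_j}T-F(\varphi(v)-jL)+F(\ell)+O(\delta).\tag{10}$$

Divide $I$ into equal pieces of length between $h/2$ and $h$, and call their right endpoints *checkpoints*. For a checkpoint $\vartheta$, define the deterministic number
$$Q(\vartheta)=\max_{\vartheta'\in[\ell-\sigma,\vartheta]}\big\{T(F(\vartheta')-F(\ell))+\vartheta-\vartheta'\big\}.$$
We claim that if $v\in[u_*,t]$ and $\varphi(v)=jL+\vartheta$, then
$$v=S_j-Ty_j+Q(\vartheta)+O(1/T).\tag{11}$$

For the upper bound, apply (10) just before $u_*$, where $Y\le0$. Then use $v-u_*=\varphi(v)-\varphi(u_*)$.

For the lower bound, take $\vartheta'\in(\ell+\sigma,\min\{\vartheta,L-\sigma\})$. At the time $v'$ when $\varphi$ leaves $jL+\vartheta'$, the state is moving and outside the gate, so $Y(v')>0$. Apply (10) at $v'$, and use $v-v'\ge\vartheta-\vartheta'$. The omitted values of $\vartheta'$ change the maximum by $O(T\lambda\sigma)=O(1/T)$. This proves (11).

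*Counting bad centers.* If $\varphi(t)\in jL+I$, then some checkpoint is visited during $[t-h,t]$. Otherwise the last checkpoint is visited during $[t-CL,t]$.

By (11), $y_j$ therefore lies in a set determined by $S_j$. This set is a union of $O(L/h)$ intervals of length $O(h/T)$ and one interval of length $O(L/T)$. Centers are spaced $2a_R\le2h/T$ apart, so the set contains at most
$$\frac{CL}{Ta_R}=Ca\,2^R$$
of them. Lemma 8, applied to each of the $O(1)$ candidate stopping times, proves (9). ∎

### 5.1 Proof of Lemma 7

Consider the interval in (a). Apart from a time at most $\sigma$ at each end, the state is in row $k$. Over these end pieces $Y$ changes by $O(K\sigma)$.

In row $k$, the drift of $Y$ points toward a center from within distance $a_k/2$ on either side. By (6), $Y$ cannot pass a center by more than $2K\sigma$. The centers cut $[-2,2]$ into pieces of length at most $2a_k$. Together with (7), this proves (a).

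Sum (a) over the rows, and use (7) and $\lambda\ell\le a^2$. It follows that $A$ changes by at most $4a+O(a^2)$ over any part of a passage. Now, for $T\le u\le v\le9T$, write
$$A(v)-A(u)=\kappa(v-u)-\eta(\varphi(v)-\varphi(u))+Z+J.\tag{12}$$

Here $Z$ is the integral of $\mathcal GA-\kappa+\eta V$ over the times outside the gate. By Lemma 5, its integrand vanishes when $|Y|\le2$ and otherwise has the sign of $-Y$. The term $J$ is the same integral over the times in the gate, plus $E_A(u,v)$.

Each passage contributes at most $5a$ to $|J|$. Outside passages, the state spends time at most $4\sigma$ per lap in the gate, because $V=1$ there. There are $O(T)$ laps, so these times and $E_A$ contribute $O(TK\sigma)=O(\delta)$ in total. Since $\eta L=10a$,
$$|J|\le\tfrac\eta2(\varphi(v)-\varphi(u))+11a,\tag{13}$$
and $J=O(\delta)$ if $(u,v)$ meets no passage.

If $A>P^*$ on $[u,v)$, then $Y>0$, $V=1$ and $Z\le0$. As $\eta\ge4\kappa$, (12) and (13) give
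$$A(v)-A(u)\le-\kappa(v-u)+Ca.$$
If $A<0$ on $[u,v)$, then $Y<0$ and $Z\ge0$. Motion then occurs only in the gate, so $\varphi(v)-\varphi(u)\le\ell+2\sigma$. Hence
$$A(v)-A(u)\ge\kappa(v-u)-Ca.$$
Since $|A(T)|\le4$, (6) yields $-Ca\le A\le P^*+Ca$ from time $5T$ on. From then on $|Y|\le3/2$ and $Z=0$. This proves (c).

It remains to improve the lower bound on $A$. Applied to $[5T,7T]$, (12) and (13) give $\varphi(7T)-\varphi(5T)\ge1/(2\eta)>2L$. By Lemma 1(a), there is $\vartheta^*\in[2\ell,L-\ell]$ with $f(\vartheta^*)\ge P^*-Ca$.

Given $v\ge7T$, choose $u\in[5T,v]$ at which $\varphi$ leaves a point of $\vartheta^*+L\mathbb Z$, with $\varphi(v)-\varphi(u)\le L$. Then $Y(u)>0$, so $A(u)\ge P^*-Ca$. By (12) and (13), $A(v)\ge P^*-Ca$.

Thus $|A-P^*|\le Ca$ from time $7T$ on. Substituting this into (12) gives (8). ∎

### 5.2 Proof of Lemma 8

Call a stopping time $S_k$ a *start for row $k$* if
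$$\theta(S_k)\in[k\delta+u_0,\ k\delta+\delta/3]\quad\text{and}\quad|Y(S_k)|\le7/4.$$
In particular, $S$ is a start for row 0. In this proof, distances to centers and midpoints are measured in the coordinate $r=(Y+3)/K$.

From a start for row $k$, we prove the following three claims. The first two may fail with conditional probability $O(1/T)$.

(i) Throughout the second half of the row, the state is within $2\sigma$ of one center $y^{(k)}$. This center is adjacent to the midpoint nearest to $Y(S_k)$.

(ii) If $k<R$, there is a stopping time $S_{k+1}$ at which $\theta$ lies in the range required for row $k+1$ and the state is within $Cu_0$ of $y^{(k)}$.

(iii) If the state at $S_k$ is within $Cu_0$ of a midpoint, each of the two adjacent centers is selected with conditional probability $1/2+O(1/T)$.

These claims prove the lemma. The center $y^{(k)}$ is a midpoint of row $k+1$, and all selected centers have absolute value at most $3/2+3a$. So we can iterate, and
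$$y^{(R)}=y^{(0)}\pm a_1\pm\dots\pm a_R.$$
Given $y^{(0)}$, the $2^R$ sums are distinct. The signs can be coupled with independent fair signs, with error $O(R/T)=O(a)$. By Lemma 6(a), the state at time $S+\ell-\delta/2$ is in the second half of row $R$, so $y=y^{(R)}$ except with probability $O(a)$.

**Step 1: Leaving the midpoint.** By Lemma 6(c), with probability $1-O(1/T)$, $\theta$ does not fall below $k\delta$ before crossing the row. By Lemma 6(a), it advances at unit speed up to an error $\sigma$.

Let $\bar r$ be the $r$-coordinate of the nearest midpoint, and put $z(u)=n(u)(r(u)-\bar r)$. Let $\zeta\ge S_k$ be the first time at which $|z|\ge W+\omega$, the state leaves the row, or time $\delta/20$ has elapsed.

Until $\zeta$, the increments of $z$ consist of three terms:

- a martingale with variance rate at least $cn$, since $\sum_{i,j}(1+w\cdot\xi_{ij})(\nu\cdot\xi_{ij})^2=2s$;
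- the outward drift $b\,n(u)\operatorname{sign}(z)\mathbf 1\{|z|>W\}$;
- churn and Taylor errors, of total variation $O(B+(\Gamma+K)(u-S_k))$.

Suppose $\zeta>S_k$. Then $|z|\le W+C\omega$ up to and including time $\zeta$. All expectations below are conditional on $\mathcal F_{S_k}$. Put $\tau=\mathbb E[\zeta-S_k]$. Optional stopping for $z^2$ gives
$$cn\tau\le CW^2+CW(B+(\Gamma+K)\tau).$$
By (4), $W(\Gamma+K)/n=O(T^{-11})$. Hence $\tau\le CW^2/n\le CT^{-12}$. By Markov's inequality and the bounds on $\theta$, we have $|z(\zeta)|\ge W+\omega$ with probability $1-O(1/T)$. It also follows from (4) that the third term has expected total variation $O(B)$.

Next apply optional stopping to the convex function $(|z|-W)_+$. Its final value is $O(\omega)$. By convexity, the expected integral of the absolute outward drift is $O(\omega+B)=O(\omega)$. Therefore
$$\mathbb E[z(\zeta)]=z(S_k)+O(\omega).$$
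Under the hypothesis of (iii), the right side is $O(\omega)$. Since $\omega/W=1/T$, each sign of $z(\zeta)$ then has probability $1/2+O(1/T)$.

**Step 2: Reaching the center.** Between the zone $\{|z|\le W\}$ and the adjacent center, $r$ drifts toward that center at speed at least $b/2$. Apply Lemma 6(c) at $\zeta$. Until the center is reached or crossed,
$$|r(\zeta+v)-\bar r|\ge\frac{W+\omega}{n(\zeta)}+\frac{bv}2-2c_*(v+u_0)>\frac W{n(\zeta+v)}.$$
So the state does not return to the zone. It reaches the center within time $C(a/K+u_0)\le\delta/20$, which is before the second half of the row. By Lemma 6(a) and (6), it then stays within $2\sigma$ of the center while it is in the row. This proves (i) and (iii).

**Step 3: Entering the next row.** We must improve the precision from $2\sigma$ to $O(u_0)$. Let $u_p=2^pu_0$, and let $p_0$ be the largest $p$ with $u_p\le\delta/4$. For $0\le p\le p_0$, let $\zeta_p$ be the first time after $S_k$ with $\theta\ge(k+1)\delta-u_p$. Let $d_p$ be the distance to $y^{(k)}$ at that time.

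We show by downward induction that $d_p\le bu_p/8$. For $p=p_0$, this follows from (i).

For the induction step, apply Lemma 6(b) to $r$ and $\theta$ on $[\zeta_p,\zeta_p+u_p]$. The overshoot of $\theta$ at $\zeta_p$ is $O(B/n)\le c_*u_p$. Hence $u_p/4\le\zeta_{p-1}-\zeta_p\le u_p$. By (6),
$$d_{p-1}\le\max\Big\{\frac{bu_p}8-\frac b2\cdot\frac{u_p}4,\ 0\Big\}+2c_*u_p\le\frac{bu_{p-1}}8.$$
The failure probabilities sum to $\sum_pO(1/(nu_p))=O(1/T)$.

Finally, put $S_{k+1}=\zeta_0+3u_0$ and apply Lemma 6(b) once more. At that time $\theta-(k+1)\delta\in[u_0,3u_0]$, and the distance to $y^{(k)}$ is $O(u_0)$. This proves (ii). ∎

## 6. PROOF OF THEOREM 4

We use games in which every payoff equals $P$. The rates at a state then depend on $P$ only through its values at that state and its neighbors.

### 6.1 Convergence Time

**Part (a).** Let $\rho=4\varepsilon/\lambda\ge2/n$. Choose a set $\mathcal Z\subset\Psi_n$ of at least $c\rho^{1-s}$ points that are $6\rho$-separated in $\ell_1$. For $z\in\mathcal Z$, let
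$$P_z(x)=(4\varepsilon-\lambda\|x-z\|_1)_+.$$
Fix an initial state. By (1), the process for $P_z$ comes within $2\rho$ of $z$ by time $t_0$ with probability at least $3/4$. Until then it has the same rates as the process for $P=0$. So the latter process has this property for every $z$.

Its expected $\ell_1$ path length by time $t_0$ is at most $2t_0$. The balls of radius $2\rho$ are at least $2\rho$ apart. Thus $\frac34|\mathcal Z|\le1+t_0/\rho$, which proves (a).

**Part (b).** Here $nX_1$ is a birth-death chain. Under $P=(x_1-3/4)_+$, it reaches $\{x_1>3/4\}$ from any state within time $t_0$ with probability at least $1/2$. The mean hitting time is therefore at most $2t_0$. The mirror statement holds for $P=(1/4-x_1)_+$.

The two chains have the same rates between $k_0=\lceil n/3\rceil$ and $k_1=\lfloor2n/3\rfloor$. Restrict them to this interval by suppressing exits. This only shortens crossings, so the commute time between $k_0$ and $k_1$ is at most $4t_0$.

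Let $\pi$ be the stationary law of the restricted chain and $q_k$ its upward rates. The commute time formula and Cauchy–Schwarz give
$$4t_0\ge\sum_{k=k_0}^{k_1-1}\frac1{\pi_kq_k}\ge\frac{(k_1-k_0)^2}{\sum_k\pi_kq_k}\ge\frac{(n/4)^2}n.$$
This proves (b).

*Remark.* The order $n$ is attained for $s=2$. The modified logit-response has stationary law $\pi\propto e^{\beta P}$ and satisfies $\pi_kq_k\ge e^{-\beta}/8$. Its end-to-end commute time is thus at most $8ne^\beta$. Two independent copies meet by the time the lower one reaches the top. So the chain is within $\varepsilon/2$ of stationarity after time $O(ne^\beta\log(2/\varepsilon))$. This removes the factor $\log\log n$ from [16, Theorem 3] for $s=2$ as well.

### 6.2 Churn

**Part (c).** Suppose $\Gamma\ge8n$. Take $P=1-x_1$ and start at $e_1$. At intervals of $1/(8n)$, the adversary alternately adds a player using strategy 1 and removes a player. It removes one using another strategy whenever possible.

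The number of players not using strategy 1 is then dominated by a queue with one service and Poisson$(1/2)$ arrivals per period. Its mean is $O(1)$ at all times. So $\mathbb E[P(X(t))]=O(1/n)$, contradicting (1).

**Part (d).** Let $P_0=(x_1-3/4)_+$ and $P_1=P_0+2(1/4-x_1)_+$. Both are 1-Lipschitz in $\ell_1$ on the simplex.

*A bad event is not too rare.* Under $P_1$, the process reaches $\{x_1\le1/2\}$ from any state within time $t_0$ with probability at least $1/2$. The same holds under $P_0$, since the rates agree until then. By Markov's inequality for the number of switches, the process then stays in $\{P_0=0\}$ for time $1/8$ with probability at least $1/2$. Hence, under $P_0$ and without churn, some $t\in[t_0,3t_0]$ satisfies
$$p:=\Pr[P_0(X(t))=0]\ge\frac1{64t_0}.$$

*Tilting toward it.* Let $\mathbb Q$ be the law on paths with density $(\mathbf 1\{P_0(X(t))=0\}+p)/(2p)$. Under $\mathbb Q$, the bad event has probability at least $1/2$. The relative entropy of $\mathbb Q$ is at most $H=\log(64t_0)$.

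Let $q(x,y)$ be the original rates, and let $\phi_u(x)$ be the conditional expectation of the density given $X(u)=x$. By Doob's transform, $\mathbb Q$ has rates $q(x,y)\varrho$, where $\varrho=\phi_u(y)/\phi_u(x)$. Its relative entropy equals $\mathbb E_{\mathbb Q}\int_0^tk(u)\,du$, where
$$k(u)=\sum_yq(X(u),y)\,(\varrho\log\varrho-\varrho+1).$$

The adversary can realize $\mathbb Q$. It undoes each switch with probability $(1-\varrho)_+$ and inserts switches at rate $q(x,y)(\varrho-1)_+$. Each intervention is one arrival followed by one departure.

*Counting interventions.* For $0<\mu\le1$, convex duality gives
$$\mu|\varrho-1|\le\mu^2+\varrho\log\varrho-\varrho+1.$$
So the intensity of interventions satisfies $\iota(u)\le\mu n+k(u)/\mu$. With probability at least $7/8$, we have $\int_0^tk\le8H$.

Let $N$ count interventions. The process $\exp(N(u,v]-2\int_u^v\iota)$ is a supermartingale in $v$. Take a union bound over $u\in n^{-1}\mathbb Z\cap[0,t]$. With probability at least $7/8$,
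$$N(u,v]\le2\int_u^v\iota+\log(32nt_0)$$
for all such $u$ and all $v\in[u,t]$.

On both events, every interval of length $v$ contains at most
$$4\mu nv+4+32H/\mu+2\log(32nt_0)\tag{14}$$
arrivals and departures. Choose $\mu=\min\{1,(\Gamma+B/(6t_0))/(4n)\}$. For $v\le3t_0$, the first term of (14) is at most $\Gamma v+B/2$.

Suppose that $B\ge C\log(nt_0)$ and $B(\Gamma+B/t_0)>Cn\log t_0$, with $C$ large. Then the remaining terms sum to at most $B/2$. Let the adversary stop permanently at time $t$, or earlier if an intervention would exceed its budget. Its churn is $(B,\Gamma)$-bounded, and it forces $P_0(X(t))=0$ with probability at least $1/2-1/4$. The expected loss is at least $1/16>\varepsilon$, contradicting (1). ∎

## 7. CONCLUSION

With three or more strategies, memoryless players can approach the maximum potential in time independent of their number and polynomial in $1/\varepsilon$. They can maintain this performance under adaptive churn proportional to the population. With two strategies and no auxiliary labels, linear time is necessary.

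Two quantitative questions remain open. Our upper and lower bounds on the convergence time differ by a factor $\varepsilon^{-2}$. We have also not determined how the largest tolerable fraction $\Gamma/n$ depends on $\varepsilon$.
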